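# ATTACKING COMBINATORIAL BANDITS: BELOW LOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a combinatorial multi-armed bandit (CMAB), an attacker who corrupts the feedback can steer the learner to a target superarm. Known attacks on the standard learner, CUCB, cost $O(\log T)$ over $T$ rounds, or $O(T)$ on degenerate instances. We show that with unbounded rewards the optimal cost is never logarithmic. If the attacker pays for the change in the superarm's total reward, a cost independent of $T$ suffices for all means, unless the target satisfies a structural condition that we identify exactly. If it pays for every basic arm separately, we determine the optimal cost on every instance, with its leading constant. It has order $\sqrt{\log T}$ whenever it is neither zero nor linear. We also separate attackers who know the means from those who do not. Finally, we classify all instances with bounded rewards, where no feasible attack needs more than $O(T^{2/3}\log^{1/3}T)$.

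## 1 INTRODUCTION

Systems that learn from feedback can be controlled by whoever is able to alter that feedback. In bandit problems, an attacker changes the observed rewards so that the learner selects a target in $T-o(T)$ rounds (Jun et al., 2018; Liu and Shroff, 2019). The cost of the cheapest such attack measures the learner's vulnerability.

In combinatorial bandits the actions, called superarms, are overlapping sets of basic arms. Corrupting one superarm therefore affects many others, possibly including the target $S^*$.

The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards*, cited as [ACB], classifies instances by three conditions:

- **C1:** some superarm strictly contains $S^*$.
- **C2:** some superarm is obtained from $S^*$ by removing arms of mean zero.
- **C3:** some superarm strictly inside $S^*$ has at least the mean of $S^*$.

With bounded rewards, it reports that attacks are impossible under C1, cost $O(T)$ under C2, and cost $O(\log T)$ otherwise. With unbounded rewards, it reports linear cost for signed means under C3, and $O(\log T)$ otherwise. It gives no lower bound for the logarithmic cases.

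**Original contribution** We sharpen this classification for CUCB, the learner analysed in [ACB]. We consider two costs. The *net* cost, used in [ACB], charges the change in the total reward of the played superarm. The larger *per-arm* cost charges each basic arm separately. Let $B=\sqrt{\alpha\log T}$, where $\alpha$ is the exploration parameter of CUCB. Our two main results concern unbounded rewards.

1. The net cost drops to $O(1)$ unless the target is *sealed* (Theorem 4.4). The attack needs no knowledge of the means and works under C3. A target is never sealed if some superarm contains both a target arm and a non-target arm.
2. Unless C3 holds with strict inequality, the optimal per-arm cost is $(\kappa+o(1))B$, where $\kappa$ is the value of an explicit arm-deletion problem (Theorem 3.2).

| Rewards | Cost | Case | Optimal cost |
|---|---|---|---|
| $[0,1]$ | per-arm | ¬C1 | $0$, $\Theta(\log T)$, any $\omega(\sqrt{T\log T})$, or $\Theta(T^{2/3}\log^{1/3}T)$ |
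| $\mathbb R$ | per-arm | $\rho=0$ | $(\kappa+o(1))B$ |
| $\mathbb R$ | per-arm | $\rho>0$ | $(\rho+o(1))T$ |
| $\mathbb R$ | net | not sealed | $O(1)$ |
| $\mathbb R$ | net | sealed, contains another superarm, $\mu(S^*)<0$ | $(-\mu(S^*)+o(1))T$ |
| $\mathbb R$ | net | other sealed targets | at most $(W+o(1))B$, tight for the worst means |

**Table 1:** Optimal attack costs against CUCB. The constants $\kappa$, $W$ and $\rho$ are defined in Eqs. (4) and (6).

These results also correct two statements of [ACB]. Against CUCB, C3 does not force a linear cost (their Proposition 3.5). Moreover, the failure of C1 and C2 does not guarantee a logarithmic cost (their Proposition 3.3). Section 5 gives examples.

**Related works** The work closest to [ACB] is that of Balasubramanian et al. (2024). They characterize attackability for bounded rewards, leave ties aside, and attack CUCB at cost $O(\log T)$ by zeroing the non-target arms.

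For ordinary UCB, Jun et al. (2018) observed that a large shift of the non-target arms costs $O(\sqrt{\log T})$, up to $\log\log T$ factors, when $T$ is known. Zuo (2024) removed the need to know $T$. He also proved a two-arm $\Omega(\sqrt{\log T})$ lower bound by examining the last round in which the target is played. We use both the large shift and the last-round argument. Neither work treats overlapping actions or finds the leading constant.

Raising the target's rewards to a small floor is an idea of Ma and Zhou (2023). Zeng et al. (2026) obtain the rate $T^{2/3}\log^{1/3}T$ for offline data injection against ordinary UCB, through the same balance of promotion and suppression that appears in our Proposition 3.1(d). Our notion of a sealed target adapts the balanced collections of Bondareva (1963) and Shapley (1967).

## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m$ basic arms and a family $\mathcal S$ of nonempty superarms that covers $[m]$. Each superarm has at most $d$ arms. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

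The reward vectors $X_1,X_2,\dots$ are i.i.d. with mean $\mu\in[-1,1]^m$. Each coordinate has variance at most $\sigma^2$. We need neither sub-Gaussian tails nor independence between arms.

The learner runs CUCB (Chen et al., 2013) with semi-bandit feedback. It first plays a fixed list of $t_0$ superarms, in which arm $i$ appears $n_i\ge1$ times. In each round $t>t_0$ it plays a superarm $S_t$ maximizing the sum of the indices

$$u_i(t)=\hat\mu_i(t)+\frac{b_t}{\sqrt{N_i(t)}},\qquad b_t=\sqrt{\alpha\log t}.\tag{1}$$

Here $N_i(t)$ and $\hat\mu_i(t)$ are the number and the average of the observations of arm $i$ before round $t$. The constant $\alpha>0$ is arbitrary, and ties are broken by any rule that depends only on the past. We set $B=b_T$ and omit $t$ when it is clear.

### 2.2 ADVERSARIAL ATTACK FRAMEWORK

After seeing $S_t$ and its rewards, the attacker reports $X_{i,t}+A_{i,t}$ for each $i\in S_t$. In the bounded scenario, rewards and reports must lie in $[0,1]$. The net and per-arm costs are

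$$C^{\rm net}=\sum_{t\le T}\Big|\sum_{i\in S_t}A_{i,t}\Big|\ \le\ C^{\rm arm}=\sum_{t\le T}\sum_{i\in S_t}|A_{i,t}|.\tag{2}$$

The attacker knows $T$, $\mathcal S$ and the learner's algorithm. An *oracle* attacker also knows $\mu$, while a *realistic* one does not. An attack is *successful* if $S^*$ is played $T-o(T)$ times in expectation.

The instance is fixed as $T\to\infty$, and *whp* means with probability tending to one. The optimal cost is $(c+o(1))f(T)$ if some successful attack pays at most $(c+o(1))f(T)$ whp and every successful attack pays at least $(c-o(1))f(T)$ whp. We read $\Theta(\cdot)$ in the same way. An oracle attacker can stop before exceeding its bound, so these optimal costs also hold in expectation.

A *sub-superarm* is a superarm $S\subsetneq S^*$. A *rival* is a superarm $S\not\subseteq S^*$ with $\mu(S)\ge\mu(S^*)$.

## 3 ORACLE ATTACK STRATEGIES

This section uses the per-arm cost. By Eq. (2), its upper bounds also hold for the net cost. The proofs are in Appendix A.

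**Bounded rewards, positive means** All indices are positive in this scenario. Under C1 the target is therefore never played after the initialization, as [ACB] observes. The other obstacle is the following.

**Condition 3.1.** *Some superarm $S\not\subseteq S^*$ has $\mu(S^*\setminus S)=0$. We call such a superarm zero-margin.*

**Proposition 3.1.** *Suppose that rewards are bounded and C1 fails.*

*(a) If there is no rival, the optimal cost is $0$.*

*(b) If there is a rival and Condition 3.1 fails, the optimal cost is $\Theta(\log T)$.*

*(c) If Condition 3.1 holds and every zero-margin $S$ has $\mu(S\setminus S^*)=0$, a budget $g(T)$ suffices if and only if $g(T)/\sqrt{T\log T}\to\infty$.*

*(d) If some zero-margin $S$ has $\mu(S\setminus S^*)>0$, the optimal cost is $\Theta(T^{2/3}\log^{1/3}T)$.*

The upper bounds in (b)–(d) are attained, for a suitable $\epsilon$, by

$$A_{i,t}=\begin{cases}-X_{i,t}&\text{if }i\notin S^*,\\ \max\{\epsilon-X_{i,t},0\}&\text{if }i\in S^*.\end{cases}\tag{3}$$

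**Unbounded rewards, positive means** Call $U\subseteq[m]$ *safe* if it contains $S^*$, is a union of superarms, and contains no rival. The set $S^*$ is always safe. Define

$$\kappa=\min_{U\text{ safe}}\ \sum_{i\notin U}\sqrt{n_i}\ \le\ W=\sum_{i\notin S^*}\sqrt{n_i}.\tag{4}$$

The attacker picks a minimizer $U$ and uses

$$A_{i,t}=\begin{cases}-a_i&\text{if }i\notin U,\\0&\text{otherwise,}\end{cases}\qquad a_i=\frac{B}{\sqrt{n_i}}+B^{3/4}.\tag{5}$$

**Theorem 3.2.** *Suppose that rewards are unbounded and that no sub-superarm has a larger mean than $S^*$, which is automatic for positive means. Then the optimal cost is*

$$(\kappa+o(1))\sqrt{\alpha\log T}.$$

*Whp, the attack in Eq. (5) pays $\kappa B+O(B^{3/4})$ and the target is played $T-O(\log T)$ times.*

Intuitively, it is not enough to corrupt one arm of each rival. An arm that appears only alongside suppressed arms is never explored, so its bonus stays large and must be cancelled too. This is why $U$ must be a union of superarms. The lower bound shows that no adaptive strategy avoids this expense.

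Eq. (5) is a fixed shift, so it also keeps a learner-independent guarantee of the kind given in [ACB]. Suppose C3 fails and $T$ is large. Then $S^*$ is the unique optimum of the shifted instance, with gaps bounded away from zero. A round of cost $a>0$ has gap at least $a-2d\ge a/2$. Hence, against any learner with expected regret $R$ on the shifted instance, the expected cost is at most $2R$ and the expected number of non-target rounds is $O(R)$.

**Unbounded rewards, signed means** Theorem 3.2 covers signed means as well, except under the strict form of C3.

**Condition 3.2.** *Some sub-superarm $S$ has $\mu(S)>\mu(S^*)$.*

This condition is equivalent to $\rho>0$, where

$$\rho=\min\big\{z(S^*):\ z\in\mathbb R_{\ge0}^{S^*},\ (\mu+z)(S^*\setminus S)\ge0\text{ for every sub-superarm }S\big\}.\tag{6}$$

**Proposition 3.3.** *With unbounded rewards and under Condition 3.2, the optimal cost is $(\rho+o(1))T$.*

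## 4 REALISTIC ATTACK STRATEGIES

**Bounded rewards, positive means** The right $\epsilon$ in Eq. (3) depends only on which means are zero, and the attacker learns this quickly.

**Proposition 4.1.** *A realistic attacker attains the upper bounds of Proposition 3.1(b)–(d) without knowing which case holds.*

**Unbounded rewards, per-arm cost** One attack handles both positive and signed means.

1. During the initialization, subtract $a_i$ from each reward of each arm $i\notin S^*$. Add $2B^{1/3}$ to each reward of each target arm.
2. In a later round $t<T$ with $S_t=S^*$, intervene only if $S^*$ would otherwise fail to be the unique maximizer in round $t+1$. If $t<\sqrt T$, add $\sqrt T$ to each target arm. Otherwise add $T\hat z_i$ to each target arm $i$, where $\hat z$ solves Eq. (6) with $\mu_i$ replaced by $\bar X_i-T^{-1/5}$. Here $\bar X_i$ is the average true reward of arm $i$ so far.

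**Proposition 4.2.** *Whp, this attack makes CUCB play $S^*$ in every round after the initialization. Its per-arm cost is whp at most $WB+O(B^{3/4})$ if $\rho=0$, and at most $\rho T+O(T^{4/5})$ if $\rho>0$.*

The constant $W$ is optimal in the worst case, and a realistic attacker cannot replace it by $\kappa$ on all instances.

**Proposition 4.3.** *Let rewards be independent Gaussians of variance $\sigma^2>0$. Let $\mu^0$ equal $0$ on $S^*$ and $1$ elsewhere, so that $\kappa=W$ at $\mu^0$. Suppose a realistic attack is successful at $\mu^0$ with $C^{\rm arm}\le(W+o(1))B$ whp. Then it pays $C^{\rm arm}\ge(W-o(1))B$ whp at every $\mu$, including those with $\kappa=0$.*

**Unbounded rewards, net cost** Under the cost of [ACB], moving reward between the arms of the played superarm is free. Let $\mathbf 1_S$ denote the indicator vector of $S$.

**Condition 4.1** (sealed target). *There are weights $p_S>0$, one for every superarm that meets $S^*$, such that $\sum_Sp_S\mathbf 1_S=\mathbf 1_{S^*}$.*

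Call a superarm *crossing* if it meets both $S^*$ and its complement. A sealed target has no crossing superarm.

**Theorem 4.4.** *Suppose that rewards are unbounded.*

*(a) If $S^*$ is not sealed, there is a realistic attack that, for every $\mu$, whp leaves at most $t_0+m+1$ non-target rounds and satisfies*

$$\mathbb E\,C^{\rm net}\le(t_0+1)\,d\,\big(\sqrt{\alpha\log(t_0+2)}+\sigma+2\big).$$

*(b) If $S^*$ is sealed, has a sub-superarm and has $\mu(S^*)<0$, the optimal net cost is $(-\mu(S^*)+o(1))T$. A realistic attack attains it.*

*(c) For every other sealed target, a successful realistic attack pays at most $(W+o(1))B$ whp. This is optimal, even among oracle attacks, when every superarm disjoint from $S^*$ has a larger mean than $S^*$.*

In (a), the attacker pays only to choose the learner's first two moves after the initialization. It then uses free transfers to make the target arms look far better than all others. These transfers can be very large, which is the reason to study the per-arm cost as well.

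## 5 EXAMPLES

We evaluate the formulas exactly on several instances.

**Two of four arms** Take the means $(\frac12,\frac12,\frac14,\pm\frac14)$ and the target $\{3,4\}$ from the experiments of [ACB]. Let all sets of one or two arms be superarms, and initialize with the singletons. With unbounded rewards, the optimal per-arm cost is $(2+o(1))B$ for the plus sign and $(\frac14+o(1))T$ for the minus sign. Since $\{1,3\}$ is crossing, the net cost is $O(1)$ in both cases, although C3 holds in the second.

**A target of mean zero** Take two singleton superarms with bounded rewards, where the target has mean $0$ and the other arm has mean $\frac12$. Both C1 and C2 fail, and the two costs coincide. The optimal cost is $\Theta(T^{2/3}\log^{1/3}T)$.

**Top-$k$ selection** If $\mathcal S$ consists of all $k$-subsets, then $\kappa$ is the sum of $\sqrt{n_j}$ over the arms $j\notin S^*$ with $\mu_j\ge\min_{i\in S^*}\mu_i$. For $2\le k<m$, the net cost is $O(1)$.

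**Vertex cover** Given a graph, take one arm of mean $\frac13$ per vertex and a single target arm of mean $\frac12$. Let the superarms be the singletons and the edges, and initialize with the singletons. The rivals are the edges, so $\kappa$ is the vertex cover number. Computing $\kappa$ is thus NP-hard already for $d=2$.

## 6 CONCLUSIONS

We determined the optimal per-arm cost of attacking CUCB on every instance, with exact constants when rewards are unbounded. For the net cost, we showed that every unsealed target can be forced at constant cost.

The sharp bounds are specific to CUCB and assume a known horizon. In Theorem 4.4(c) we match the upper bound only when the target is worse than every disjoint superarm. The remaining sealed instances, and the optimal net cost with bounded rewards, are left open.

## REFERENCES

- [ACB] Anonymous. Attacking combinatorial bandits: beyond bounded rewards. Manuscript.
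- R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. ICML, 2024.
- O. Bondareva. Some applications of linear programming methods to the theory of cooperative games. Problemy Kibernetiki, 1963.
- W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. ICML, 2013.
- P. Hartman, A. Wintner. On the law of the iterated logarithm. Amer. J. Math., 1941.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- Y. Ma, Z. Zhou. Adversarial attacks on adversarial bandits. ICLR, 2023.
- L. Shapley. On balanced sets and cores. Naval Res. Logist. Quart., 1967.
- E. Stiemke. Über positive Lösungen homogener linearer Gleichungen. Math. Ann., 1915.
- Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.
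- S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

# A OMITTED PROOFS

Throughout, $T$ is large and $\beta=B^{1/3}$. Let $\xi_i(t)$ and $Z_i(t)$ be the sums of $X_{i,s}-\mu_i$ and of $A_{i,s}$ over the rounds $s<t$ with $i\in S_s$. Then

$$N_iu_i=N_i\mu_i+\xi_i+Z_i+b_t\sqrt{N_i}.\tag{7}$$

**Lemma A.1.** *Under any attack, the following event $E$ holds whp. For all $i$ and all $t_0<t\le T$:*

- *(E1) $|\xi_i|\le\beta\sqrt{N_i}$;*
- *(E2) $|\xi_i|<b_t\sqrt{N_i}$ if $t\ge\beta$;*
- *(E3) $|\xi_i|<\beta$ if $t<\beta$.*

*Proof.* The superarm $S_t$ is chosen before $X_t$ is drawn. Hence the successive true rewards of arm $i$, continued by fresh draws after round $T$, are i.i.d.

Let $\ell(n)=\log\log(n+15)$. By the law of the iterated logarithm for finite variance (Hartman and Wintner, 1941), the $n$-th centred partial sum has absolute value at most $\Gamma_i\sqrt{n\ell(n)}$ for all $n$. Here $\Gamma_i$ is almost surely finite, and its law depends on neither $T$ nor the attack. So whp $\max_i\Gamma_i\le(\log\log T)^{1/4}$.

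Since $N_i(t)\le t$, this gives (E1) and (E3). It also gives (E2), because $\log t/\ell(t)=\Omega(\log\log T/\log\log\log T)$ uniformly over $t\ge\beta$. ∎

**Lemma A.2.** *For $x>0$, at most $md^2/x^2$ rounds $t>t_0$ satisfy $\sum_{i\in S_t}N_i(t)^{-1/2}\ge x$.*

*Proof.* Each such round increases a count that lies in $[1,d^2/x^2]$. ∎

**Lemma A.3.** *Let $U$ be a union of superarms, let $\gamma,K\ge1$, and let*

$$t\ge t(\gamma,K):=t_0+\lceil e^{16d^2\gamma^2K/\alpha}\rceil+\lceil4md^2K\rceil+1.$$

*Suppose that for all $t_0<s<t$ we have $S_s\subseteq U$ and $|\hat\mu_i(s)|\le\gamma$ for all $i\in U$. Then $N_j(t)>K$ for all $j\in U$.*

*Proof.* Suppose $N_j(t)\le K$, and take a superarm $S$ with $j\in S\subseteq U$. More than $4md^2K$ rounds $s\in(t_0,t)$ have $b_s/\sqrt K\ge4d\gamma$. In each of them $u(S_s)\ge u(S)\ge b_s/\sqrt K-d\gamma$, so

$$b_s\sum_{i\in S_s}N_i(s)^{-1/2}\ge\frac{b_s}{\sqrt K}-2d\gamma\ge\frac{b_s}{2\sqrt K}.$$

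This contradicts Lemma A.2. ∎

## A.1 CONDITIONS AND LOWER BOUNDS

Fix a successful attack. By Markov's inequality, there is a positive sequence $\eta=\eta_T\to0$ such that whp there are at most $\eta T$ non-target rounds. We work on this event and on $E$.

In this subsection, all quantities are evaluated at the last round $\tau$ in which $S^*$ is played. Thus:

- $b:=b_\tau=(1-o(1))B$;
- $N_i=(1-o(1))T$ for $i\in S^*$, and $N_j\le\eta T$ for $j\notin S^*$;
- $u(S)\le u(S^*)$ for every superarm $S$.

Eq. (7) and (E1) give

$$|u_i-\mu_i|\le(1+o(1))\frac{|Z_i|}{T}+\frac{3B}{\sqrt T}\qquad\text{for }i\in S^*,\tag{8}$$

$$u_j-\mu_j\ge\frac{b-\beta-B/4}{\sqrt{N_j}}\ge\frac{B}{2\sqrt{\eta T}}\qquad\text{for }j\notin S^*\text{ with }|Z_j|\le\tfrac14B\sqrt{N_j}.\tag{9}$$

**Proof of Proposition 3.1, lower bounds.** Write $C=C^{\rm arm}$ and $\theta=2C/T+3dB/\sqrt T$. By Eq. (8), every superarm $S$ satisfies

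$$u(S\setminus S^*)\le u(S^*\setminus S)\le\mu(S^*\setminus S)+\theta.\tag{10}$$

(b) Suppose $C\le B^2/10$, so that $\theta=O(B/\sqrt T)$. Let $S$ be a rival and $j\in S\setminus S^*$. If $N_j\le b^2/4$, then $u_j\ge2\ge\mu_j+1$, because reports are nonnegative. Otherwise $|Z_j|\le B^2/10\le B\sqrt{N_j}/4$, and Eq. (9) applies. In both cases $u_j-\mu_j>\theta$. Hence

$$u(S\setminus S^*)>\mu(S\setminus S^*)+\theta\ge\mu(S^*\setminus S)+\theta,$$

which contradicts Eq. (10).

(c) Let $S$ be zero-margin and $j\in S\setminus S^*$. All indices are positive, so Eq. (10) gives $b/\sqrt{N_j}\le u_j\le\theta$. Since $N_j\le\eta T$, it follows that

$$C\ge\tfrac13B\sqrt{T/\eta}=\omega(\sqrt{T\log T}).$$

In particular, $\theta\le3C/T$.

(d) The argument for (c) applies, and we may choose $S$ and $j$ with $\mu_j>0$. If $\theta>\mu_j/2$, then $C\ge\mu_jT/6$ and we are done. Otherwise (E2) gives $\mu_j/2\ge u_j\ge\mu_j-C/N_j$. Therefore

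$$C\ge\frac{\mu_jN_j}{2}\ge\frac{\mu_jb^2}{2\theta^2}\ge\frac{\mu_jb^2T^2}{18C^2},$$

so $C=\Omega(T^{2/3}\log^{1/3}T)$. ∎

**Proof of Theorem 3.2, lower bound.** Let $L=W+1$. Since $\kappa\le W$, we may assume $C^{\rm arm}\le LB$.

Put $K_r=16L^2(m+1)^r$. One of the $m+1$ intervals $(K_r,K_{r+1}]$, $0\le r\le m$, contains none of the $m$ counts $N_i$. For this $r$, let

$$H=\{i:N_i\le K_r\},\qquad U=[m]\setminus H.$$

*The set $U$ is safe.* It contains $S^*$, whose counts tend to infinity. At most $mK_r<K_{r+1}$ rounds before $\tau$ involve an arm of $H$, while each $j\in U$ was played more than $K_{r+1}$ times. So each $j\in U$ lies in a superarm contained in $U$.

For $j\in U\setminus S^*$ we have $|Z_j|\le LB\le B\sqrt{N_j}/4$, so Eq. (9) applies. For $i\in S^*$, Eq. (8) gives $|u_i-\mu_i|\le4B/\sqrt T$. A rival $S\subseteq U$ would therefore satisfy

$$u(S)-u(S^*)\ge\frac{B}{2\sqrt{\eta T}}-\frac{4dB}{\sqrt T}>0,$$

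which is impossible.

*The attacker pays for all of $H$.* The same estimates give $u_j\ge-2$ on $U$ and $u(S^*)\le2d$. Hence every superarm satisfies

$$u(S\cap H)\le u(S^*)-u(S\cap U)\le4d.$$

Keep the indices fixed at round $\tau$ and sum this inequality over the past rounds that involve $H$:

$$\sum_{i\in H}N_iu_i=\sum_{s<\tau}u(S_s\cap H)\le4dK_{m+1}.$$

By Eq. (7), (E1) and $\sum_{i\in H}N_i\le K_{m+1}$,

$$C^{\rm arm}\ge-Z(H)\ge(b-\beta)\sum_{i\in H}\sqrt{N_i}-(4d+1)K_{m+1}.\tag{11}$$

Since $N_i\ge n_i$ and $U$ is safe, the right side is at least $(\kappa-o(1))B$. ∎

**Proof of Proposition 3.3, lower bound.** Every sub-superarm has $u(S^*\setminus S)\ge0$. Hence $z_i=\max\{u_i-\mu_i,0\}$ is feasible in Eq. (6). By Eq. (8), $\rho\le(1+o(1))C^{\rm arm}/T+o(1)$. ∎

**Proof of Theorem 4.4, lower bounds.** Let $S^*$ be sealed. No superarm is crossing, so

$$|Z(S^*)|+|Z([m]\setminus S^*)|\le C^{\rm net}.$$

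Suppose first that a sub-superarm exists. Condition 4.1 gives $\sum_Sp_S\mathbf 1_{S^*\setminus S}=(\sum_Sp_S-1)\mathbf 1_{S^*}$, and the left side is nonnegative and nonzero. So $\mathbf 1_{S^*}=\sum_Sq_S\mathbf 1_{S^*\setminus S}$, with a weight $q_S>0$ for every sub-superarm. Each $u(S^*\setminus S)$ is nonnegative, and therefore

$$u(S^*)\ge0,\qquad 0\le u(S^*\setminus S)\le u(S^*)/q_S.$$

In particular, $|u(S)|=O(u(S^*))$ for every sub-superarm. These are played $o(T)$ times, so

$$\sum_{i\in S^*}N_iu_i=\sum_{s<\tau:\,S_s\subseteq S^*}u(S_s)=(1+o(1))\,T\,u(S^*).$$

This identity also holds when there is no sub-superarm. In both cases, Eq. (7) yields

$$(1+o(1))\,T\,u(S^*)=T\mu(S^*)+Z(S^*)+o(T).$$

In case (b) the left side is nonnegative. Hence $C^{\rm net}\ge Z(S^*)\ge-T\mu(S^*)-o(T)$.

In case (c), assume $C^{\rm net}\le WB$. Then $u(S^*)=\mu(S^*)+o(1)$, so every superarm $S$ disjoint from $S^*$ has $u(S)\le u(S^*)<\mu(S)$. Summing over the past rounds in which such superarms were played gives $\sum_{j\notin S^*}N_j(u_j-\mu_j)\le0$. By Eq. (7) and (E1),

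$$C^{\rm net}\ge-Z([m]\setminus S^*)\ge(b-\beta)W.\qquad∎$$

## A.2 ORACLE ATTACKS

We work on $E$.

**Proof of Theorem 3.2, upper bound.** Let $\gamma=1+\beta$ and $K=B^{2/3}$. By (E1), in every round $t>t_0$ we have $|\hat\mu_j|\le\gamma$ for $j\in U$ and $u_i\le\gamma-B^{3/4}$ for $i\notin U$.

We show by induction that $S_t\subseteq U$ for all $t>t_0$. If $t<t(\gamma,K)$, then $b_t=O(\gamma\sqrt K)=O(B^{2/3})$. Otherwise Lemma A.3 bounds every bonus on $U$ by $B/\sqrt K=B^{2/3}$. So $u_j\le cB^{2/3}$ on $U$, with $c$ independent of $t$ and $T$. A superarm $S\not\subseteq U$ then has

$$u(S)\le\gamma-B^{3/4}+cdB^{2/3}<-d\gamma\le u(S^*),$$

and is not played. The attacker thus pays only during the initialization, a total of $\sum_{i\notin U}n_ia_i=\kappa B+O(B^{3/4})$.

For $t\ge\beta$, (E2) gives $\mu_j<u_j\le\mu_j+2B/\sqrt{N_j}$ on $U$. A sub-superarm $S$ has $u(S^*\setminus S)>\mu(S^*\setminus S)\ge0$, so it is not played.

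No other non-target superarm $S\subseteq U$ is a rival, so each has $\mu(S)\le\mu(S^*)-\Delta$ for a constant $\Delta>0$. Playing it requires $2B\sum_{j\in S}N_j^{-1/2}\ge\Delta$. By Lemma A.2, there are at most $t_0+\beta+4md^2B^2/\Delta^2=O(\log T)$ non-target rounds. ∎

**Proof of Proposition 3.1, upper bounds.** Part (a) is the preceding proof with $U=[m]$, which involves no corruption.

For the other parts, use Eq. (3) with $\epsilon\in[0,1]$. Sub-superarms are not played after round $t_0$, since indices are positive. For $t\ge\beta$, each target arm has $u_i\ge\max\{\mu_i,\epsilon\}$. If $S\ne S^*$ is played in such a round, then $S^*\setminus S\neq\emptyset$ because C1 fails, and

$$B\sum_{j\in S\setminus S^*}N_j^{-1/2}\ge u(S\setminus S^*)\ge u(S^*\setminus S)\ge\max\{\mu(S^*\setminus S),\epsilon\}.$$

By Lemma A.2, non-target superarms that are not zero-margin are played $O(B^2)$ times. Zero-margin superarms are played $O(B^2/\epsilon^2)$ times. The target arms cost at most $d\epsilon T$ in total, and the other arms cost at most $d$ per non-target round.

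- For (b), take $\epsilon=0$.
- For (c), assume without loss of generality that $g\le T^{3/4}$, and take $\epsilon=g/(2dT)$. Then $B^2/\epsilon^2=o(T)$. The non-target arms of zero-margin superarms almost surely return $0$ and cost nothing. The cost is at most $g/2+O(B^2)\le g$.
- For (d), take $\epsilon=(B^2/T)^{1/3}$. ∎

The upper bound in Proposition 3.3 follows from Proposition 4.2.

## A.3 REALISTIC ATTACKS

**Proof of Proposition 4.1.** In each round, treat a mean as positive exactly when its arm has shown a positive reward. Choose $\epsilon$ accordingly, as in the preceding proof, with $\epsilon=0$ if no superarm appears to be zero-margin. All the values used are at most $T^{-1/4}$.

Apply Lemma A.3 with $U=[m]$, $\gamma=1$ and $K=\log\log T$. Every arm is played more than $K$ times before round $t_1=t(1,K)=(\log T)^{O(1)}$. So whp the correct $\epsilon$ is used from round $t_1$ on, and the earlier corruptions of target arms cost $o(1)$.

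Every target index is at least $\epsilon/2$ in all rounds $t>t_0$. If $N_i\ge2t_1$, the empirical mean guarantees this, and otherwise the bonus does. The preceding proof therefore applies with $\epsilon/2$ in its displayed inequality. ∎

**Proof of Proposition 4.2.** Work on $E$. Let $Y_i\ge0$ be the amount added so far to target arm $i$ in step 2. By Eq. (7), (E2), (E3) and step 1,

$$N_iu_i>N_i\mu_i+\beta+Y_i\qquad\text{for }i\in S^*.\tag{12}$$

In particular $u_i>-1$. An arm $j\notin S^*$ that has not been played since the initialization has $u_j\le1+\beta-B^{3/4}<-d$. So every superarm containing such an arm is worse than $S^*$, and these arms are never played again.

It remains to exclude sub-superarms, which we do by induction on the round. In round $t_0+1$, Eq. (12) gives $u_i>-1+\beta/t_0>0$ on $S^*$, so $S^*$ is played. If the attacker does not intervene in round $t$, then $S^*$ is played in round $t+1$ by the rule in step 2. There are two kinds of intervention.

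*Before round $\sqrt T$.* By Eq. (12), the target indices are then positive for as long as their counts are at most $\sqrt T$. So $S^*$ is played next, and there is no second intervention of this kind.

*From round $\sqrt T$ on.* The target counts are at least $\sqrt T-t_0$, so (E1) gives $|\bar X_i-\mu_i|\le T^{-1/5}$. Thus

$$\mu_i-2T^{-1/5}\le\bar X_i-T^{-1/5}\le\mu_i.$$

Hence $\hat z$ is feasible in Eq. (6) for the true means, and $\hat z(S^*)\le\rho+2dT^{-1/5}$. By Eq. (12), $u_i>\mu_i+\hat z_i$ on $S^*$ in all later rounds. So $S^*$ remains the unique maximizer and no further intervention occurs.

Step 1 costs $WB+O(B^{3/4})$. Step 2 costs at most $d\sqrt T+\rho T+2dT^{4/5}$. If $\rho=0$, then Eq. (12) with $Y=0$ already gives $u(S^*\setminus S)>0$ for every sub-superarm, so the attacker never intervenes. ∎

**Proof of Proposition 4.3.** At $\mu^0$, every superarm not contained in $S^*$ is a rival, so $S^*$ is the only safe set. Eq. (11) therefore holds whp with $H=[m]\setminus S^*$.

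If $N_i(\tau)\ge n_i+1$ for some $i\in H$, Eq. (11) exceeds the assumed cost by $\Omega(B)$. So whp all of $Z(H)$ is injected during the initialization. Hence, for some deterministic $\delta_T\to0$, the event

$$F_T=\{\text{the first }t_0\text{ rounds cost less than }(W-\delta_T)B\}$$

has vanishing probability at $\mu^0$.

This event depends only on $X_1,\dots,X_{t_0}$ and the attacker's private randomness. For any $\mu$, the likelihood ratio of these variables with respect to $\mu^0$ has a finite second moment that does not depend on $T$. By Cauchy–Schwarz, $F_T$ also has vanishing probability at $\mu$. ∎

**Proof of Theorem 4.4(a).** We first select a superarm $S_0$.

*Case A: a crossing superarm exists.* Let $S_0$ be one.

*Case B: no superarm is crossing.* We use the theorem of Stiemke (1915). Given finitely many vectors in a finite-dimensional real space, either a combination with all coefficients positive vanishes, or some linear functional is nonpositive on all of them and negative on at least one.

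Apply it to the vectors $\mathbf 1_S$, for superarms $S\subseteq S^*$, in the quotient $\mathbb R^{S^*}/\mathbb R\mathbf 1_{S^*}$. The first alternative would make $S^*$ sealed after rescaling. So there is $w\in\mathbb R^{S^*}$ such that $w(S^*)=0$, $w(S)\le0$ for all sub-superarms, and $w(S_0)<0$ for some sub-superarm $S_0$.

*Paid phase.* Let $b'=b_{t_0+1}$ and $b''=b_{t_0+2}$, so that $b'<b''$. In rounds $1,\dots,t_0+1$, report for each played arm the value

$$v_i=\begin{cases}1&\text{if }i\in S_0,\\-(b'+b'')/(2\sqrt{n_i})&\text{if }i\in S^*\setminus S_0,\\-b''-1&\text{otherwise.}\end{cases}$$

In round $t_0+1$, the indices are positive on $S_0$ and negative elsewhere, so $S_0$ is played. In Case A, the attacker also *drains* each arm of $S_0\setminus S^*$ in this round. This means that it moves $T^2$ units of reward from that arm to a played target arm.

In round $t_0+2$, the indices on $S^*\setminus S_0$ equal $(b''-b')/(2\sqrt{n_i})>0$. So in both cases the indices are positive on $S^*$ and negative elsewhere, and $S^*$ is played.

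The draining transfers, and all the corruptions below, sum to zero within each round. Hence

$$C^{\rm net}=\sum_{t\le t_0+1}|v(S_t)-X_t(S_t)|.$$

The cost bound follows from $|v_i|\le b''+1$ and $\mathbb E|X_{i,t}|\le1+\sigma$.

*Free phase.* Work on $E$ and let $h=dB+1$. Whenever $S_t\supseteq S^*$, the attacker can set the target's empirical means to any values that preserve $\sum_{i\in S^*}N_i\hat\mu_i$, at no net cost. In rounds not covered below, it does nothing. A non-target arm that has not been played since the initialization has a negative empirical mean, and so an index of at most $B$.

*Case A.* In each round $t\ge t_0+2$ with $S_t\supseteq S^*$, drain every arm of $S_t\setminus S^*$ and then equalize the target's empirical means.

By (E1), the true rewards observed from an arm over any interval of rounds sum to $O(T)$ in absolute value. The total reported on the target arms is therefore at least $T^2-O(T)$, and their common mean is at least $T/(2d)\ge h$. An arm that has been played once since the initialization, and drained, has count at most $t_0+1$ and total at most $-T^2+O(T)$. Its index is below $-dB$.

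By induction, every later superarm contains $S^*$ and no previously drained arm. So each non-target round drains a new arm, and there are at most $m$ such rounds.

*Case B.* Consider a round $t\ge t_0+2$ with $S_t=S^*$. Let $N_i$ be the counts and $R$ the total reported on the target arms, both including this round. No superarm is crossing and $S_0$ has been played, so

$$\sum_{i\in S^*}N_iw_i=\sum_{s\le t:\,S_s\subseteq S^*}w(S_s)\le w(S_0)<0.$$

Thus a unique $\lambda$ solves $\sum_{i\in S^*}N_i(h+\lambda w_i)=R$. The attacker sets $\hat\mu_i=h+\lambda w_i$ on $S^*$.

By (E1), $R\le(1+2\beta)\sum_{i\in S^*}N_i\le h\sum_{i\in S^*}N_i$, so $\lambda\ge0$. Every sub-superarm $S$ then has $\hat\mu(S^*\setminus S)\ge h-\lambda w(S)>0$. Every superarm disjoint from $S^*$ has index at most $dB<h\le\hat\mu(S^*)$. So $S^*$ is played in the next round, and by induction in all later rounds. ∎

**Proof of Theorem 4.4(b) and (c), upper bounds.** If there is no sub-superarm, then $\rho=0$ and Proposition 4.2 applies.

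Otherwise, use step 1 of that attack and work on $E$. As shown above, $S^*$ is played in round $t_0+1$, and each non-target index stays negative as long as its arm is not played again.

In each round $t_0<t<T$ with $S_t=S^*$, add the least nonnegative amount that makes $Q=\sum_{i\in S^*}N_iu_i$ at least $1$ in round $t+1$. Then redistribute within $S^*$, for free, so that the target indices in round $t+1$ are equal. They are then positive, so $S^*$ is played again.

Let $Y$ be the total amount added in this way. Redistribution does not change $Q$, so the calculation behind Eq. (12) gives

$$Q>\sum_{i\in S^*}N_i\mu_i+\beta+Y\ge T\min\{\mu(S^*),0\}-dt_0+\beta+Y.$$

After any positive addition we have $Q=1$, and $\beta\ge dt_0+1$. Hence $Y\le T\max\{-\mu(S^*),0\}$, and

$$C^{\rm net}\le WB+O(B^{3/4})+T\max\{-\mu(S^*),0\}.\qquad∎$$
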